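# The Error Bound of the Ensemble Kushner-Stratonovich (EnKS) Filter: A Counterexample and Short Proofs of Corrected Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The main theorem of Sarkar and Roy (arXiv:1402.1253) asserts that the non-iterative EnKS approximates the exact nonlinear filter with a root mean square error of order $\Delta t^{1/2}+N^{-1/2}$, where $\Delta t$ is the time step and $N$ the ensemble size. That theorem is false, and hence cannot be proved at its stated strength. For a three-valued constant signal meeting all its hypotheses, the limiting error as $N\to\infty$ is at least $9/10$ for every time step. Two corrected forms are proved instead. First, under the original hypotheses on the model, the EnKS converges at the rate $N^{-1/2}$ to its own infinite-ensemble limit. The proof treats the gains as a finite-dimensional parameter and needs little beyond Chebyshev's inequality. Second, the asserted bound against the exact filter holds over a single step from an accurate ensemble, provided the gain is of the order of the time step. The counterexample also shows that the constant in the first result must depend on the time step, and that the proviso in the second cannot be dropped.

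**Keywords:** *ensemble filters; additive updates; error estimates; mean-field limit; counterexample*

## 1. Introduction

Ensemble filters move their particles by a gain multiplied by an innovation, and so have no weights that could degenerate. The price is that a large ensemble need not represent the conditional distribution. For the ensemble Kalman filter (EnKF), Mandel, Cobb and Beezley [2] proved consistency in the linear Gaussian case, using exchangeability, the continuous mapping theorem and $L^p$ bounds on the ensemble. Le Gland, Monbet and Tran [3] allowed nonlinear dynamics, obtained the rate $N^{-1/2}$ under moments of all orders, and showed that the limit generally differs from the Bayesian filter. Ernst, Sprungk and Starkloff [4] related this limit to a linear Bayes estimator. A more concise proof of the rate is due to Calvello, Monmarché, Stuart and Vaes [5]. Recently Jorgensen, Baptista, Hoffmann and Marzouk [6] treated Lipschitz measurement functions and random data under sub-Gaussian assumptions.

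Sarkar and Roy [1] derived an additive update, the EnKS, from the Kushner-Stratonovich equation. Their Theorem 1 claims convergence to the exact filter. The obstruction known from [3, 4] applies to the EnKS as well, and we give an explicit example within the hypotheses of that theorem.

We then prove, by a short argument, the convergence statement that survives. The proofs in [2, 3, 5, 6] couple the ensemble to independent particles and control the moments of the interacting system. We retain their comparison with particles driven by the limiting gain, and the continuous mapping idea of [2]. However, we regard each particle as an independent random function of the gain sequence, as is customary for estimated parameters in statistics (cf. [7, Chapter 19]), and we truncate all errors at 1. No moment bound on the interacting system is then required, and a second moment of the initial state suffices. This economy uses the boundedness of the measurement and test functions assumed in [1]; it does not replace the cited results for unbounded functions. The iterative version of the EnKS is not considered.

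Section 2 fixes the model. Section 3 simplifies the gain and recalls the claim. The corrected estimates are stated in Section 4 and the counterexample in Section 5, with conclusions in Section 6. **Appendix I** contains the proofs of **Theorems 1, 2 and 3**.

## 2. Statement of the problem

On $[0,T]$, the process $X_t\in\mathbb R^n$ and the measurement $Y_t\in\mathbb R^q$ satisfy

$$dX_t=b(X_t,t)\,dt+f(X_t,t)\,dB_t,\qquad dY_t=h(X_t,t)\,dt+\sigma_t\,dW_t,\qquad Y_0=0. \tag{2.1}$$

Here $B,W$ are standard Brownian motions, and $X_0,B,W$ are independent. The matrix $\sigma_t$ is deterministic and bounded, with bounded inverse. The following hypotheses of [1] are in force throughout:

- $b$ and $f$ are Lipschitz and of linear growth in $x$, uniformly in $t$;
- $h$ is bounded and Lipschitz in $x$, uniformly in $t$;
- $E|X_0|^2<\infty$.

Fix a partition $0=t_0<\dots<t_M=T$. Since it is arbitrary, any intermediate time may be included in it. Write

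$$\Delta t_i=t_i-t_{i-1},\qquad h_i=h(\cdot,t_i),\qquad y_i=\frac{Y_{t_i}-Y_{t_{i-1}}}{\Delta t_i}.$$

Thus $y_i$ is the algebraic measurement of Eqn. (2.2b) in [1]. The exact filter is $\pi_i(\phi)=E[\phi(X_{t_i})\mid\mathcal F^Y_{t_i}]$.

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $\langle Z\rangle=N^{-1}\sum_{j=1}^NZ^{(j)}$ for an ensemble average, with $N\ge2$. The letter $c$ denotes a positive constant that may change from line to line.

## 3. The EnKS update and the claimed bound

Let $\Phi$ and $H$ be the matrices whose columns are the predicted particles and their images under $h_i$. A hat denotes the matrix in which every column is the ensemble mean. The numerator of the gain in Eqn. (4.6) of [1] is

$$\frac1N\Big\{(\Phi-\hat\Phi)\big(Ht_i-\hat H_{i-1}t_{i-1}-\Delta\hat H\,t_i\big)^T+\big(\hat\Phi t_i-\hat\Phi_{i-1}t_{i-1}\big)(H-\hat H)^T\Big\}.$$

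Every hatted matrix has the form $v\mathbf 1^T$, while $(\Phi-\hat\Phi)\mathbf 1=0$ and $(H-\hat H)\mathbf 1=0$. The numerator therefore equals $t_iN^{-1}(\Phi-\hat\Phi)H^T$, which is $t_i$ times an empirical covariance. Accordingly, for a probability measure $\mu$, a number $r\in[1,2]$ and a fixed $\alpha\in(0,1)$, put

$$K_i(\mu,r)=\tau_i\,\mathrm{Cov}_\mu(x,h_i)\big\{\alpha r\,\mathrm{Cov}_\mu(h_i,h_i)+(1-\alpha)\sigma_{t_i}^T\sigma_{t_i}\big\}^{-1}. \tag{3.1}$$

The published algorithm has $\tau_i=t_i$, whereas the discretization it starts from, Eqn. (4.2b) of [1], has the factor $\Delta t_i$. To cover both, we allow arbitrary numbers $\tau_i\ge0$.

*Pseudo-code 1: the non-iterative EnKS*

1. Draw independent copies $(X_0^{(j)},B^{(j)})$ of $(X_0,B)$, independently of $(X,Y)$. Carry out steps 2 to 4 for $i=1,\dots,M$.

2. *Prediction.* With $\Delta B_i^{(j)}=B^{(j)}_{t_i}-B^{(j)}_{t_{i-1}}$, set
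$$\tilde X_i^{(j)}=X_{i-1}^{(j)}+b(X_{i-1}^{(j)},t_{i-1})\Delta t_i+f(X_{i-1}^{(j)},t_{i-1})\Delta B_i^{(j)}. \tag{3.2}$$

3. *Additive update.* With $G_i^N=K_i\big(\langle\delta_{\tilde X_i}\rangle,\frac N{N-1}\big)$, set
$$X_i^{(j)}=\tilde X_i^{(j)}+G_i^N\big(y_i-h_i(\tilde X_i^{(j)})\big). \tag{3.3}$$

4. Return $\pi_i^N(\phi)=\langle\phi(X_i)\rangle$.

Let $e_i=\|\pi_i(\phi)-\pi_i^N(\phi)\|_2$. Theorem 1 of [1] claims that, for $\phi\in C_b^2$,

$$e_i\le D'\,\Delta t_i^{1/2}+\frac{D''}{\sqrt N}\,Q_i, \tag{3.4}$$

with $D',D''$ independent of $\Delta t_i$ and, implicitly, of $N$. The coefficient $Q_i$ is displayed in Eqn. (4.11) of [1]. We need only two facts about it.

First, $Q_i\ge\|\phi\|$, since $\|\phi\|$ is one of its non-negative summands.

Second, take a scalar model with $b=f=0$, $T=1$ and constant $\sigma$. All terms of $Q_i$ containing the generator then vanish. Each inverse in it is at most $J=1/((1-\alpha)\sigma^2)$. The gain in it is formed with $\phi$ in place of $x$, and is at most $J\|\phi\|\|h\|$ under any probability measure. Consequently,

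$$Q_i\le c_\sigma\big(1+\Delta t_i|y_i|\big), \tag{3.5}$$

where $c_\sigma$ depends only on $\sigma,\alpha,\|\phi\|$ and $\|h\|$.

## 4. Corrected error estimates

Let $E_y$ denote expectation with the data $y=(y_1,\dots,y_M)$ held fixed. The *infinite-ensemble EnKS* is a single particle $\tilde Z_i,Z_i$ that starts from an independent copy of $X_0$ and obeys (3.2) and (3.3), with $G_i^N$ replaced by

$$G_i=K_i\big(\mathrm{Law}_y(\tilde Z_i),1\big). \tag{4.1}$$

This is an explicit recursion, because $\tilde Z_i$ involves only $G_1,\dots,G_{i-1}$. Put $\rho_i(\phi)=E_y\phi(Z_i)$.

***Theorem 1:***

*Let $a\ge1$ and $E|X_0|^{2a}<\infty$. Let $\phi$ be bounded, with*

$$|\phi(x)-\phi(x')|\le c\,(1+|x|+|x'|)^a\,|x-x'|. \tag{4.2}$$

*For every partition and every choice of the $\tau_i$, there is a constant $D$, independent of $N$, such that*

$$\|\pi_i^N(\phi)-\rho_i(\phi)\|_2\le\frac D{\sqrt N},\qquad i=1,\dots,M. \tag{4.3}$$

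*In particular, with $\beta_i=\|\pi_i(\phi)-\rho_i(\phi)\|_2$,*

$$\beta_i-\frac D{\sqrt N}\le e_i\le\beta_i+\frac D{\sqrt N}. \tag{4.4}$$

The case $a=1$ covers every $\phi\in C_b^2$ in the usual sense (bounded, with bounded derivatives) under the hypotheses of Section 2 alone. Larger $a$ covers polynomially growing derivatives, for which the proof in [1] assumes moments of all orders.

The bias $\beta_i$ is the term missing from [1], where the symbol $\pi^e$ is used for two different objects. In Lemma 1 there, it is the conditional law of the Euler approximation of the signal. In Eqn. (A8) there, it is the result of an additive update with the infinite-ensemble gain. Section 5 shows that these need not be close.

Lemma 2 of [1] assumes that the ensemble is already accurate at $t_{i-1}$, so one may also read (3.4) as a claim about one step. The next theorem addresses that reading.

***Theorem 2:***

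*Let $\phi$ be bounded and Lipschitz. Start step $i$ from any ensemble that satisfies $E\langle|X_{i-1}|^2\rangle\le C$ and is independent of the increments of $(W,B^{(1)},\dots,B^{(N)})$ over that step. Then*

$$e_i\le e_{i-1}+D'\Big(1+\frac{\tau_i}{\Delta t_i}\Big)\Delta t_i^{1/2}. \tag{4.5}$$

*The constant $D'$ depends only on $C,T,\alpha,\phi$ and the model, including the bounds on $\sigma$ and $\sigma^{-1}$.*

Suppose $\sigma$ is independent of the partition and $e_{i-1}\le c(\Delta t_i^{1/2}+\|\phi\|/\sqrt N)$. Then (4.5) gives (3.4) whenever $\tau_i/\Delta t_i$ is bounded. This includes the first step of the published algorithm. It does not give convergence at a fixed time, since the losses in (4.5) accumulate over the steps.

## 5. Illustration: a three-valued constant signal

Take $n=q=1$, $b=f=0$, $T=1$, $t_i=i/M$ and a constant $\sigma\in(0,1]$. Let $X_0$ be uniform on the three points below. Let $h$ be smooth, compactly supported, and constant within distance $1/4$ of each point, with the values

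| $x$ | $1$ | $2$ | $-3$ |
|---|---|---|---|
| $h(x)$ | $5$ | $-4$ | $-1$ |

Let $\phi\in C_b^2$ be strictly increasing, with $\phi(x)=x$ on $[-4,4]$. All hypotheses of Theorem 1 of [1] hold. Writing $h$ for $h(X_0)$, we have

$$EX_0=Eh=E[X_0h]=0,\qquad Eh^2=14,\qquad E[X_0h^2]=18,\qquad Eh^4=294. \tag{5.1}$$

Since $X_0$ and $h(X_0)$ are uncorrelated, induction gives $G_i=0$ and $\rho_i(\phi)=0$ for all $i$. The infinite ensemble thus ignores the data, even though $h(X_0)$ determines $X_0$.

***Theorem 3:***

*In this example the following hold for every $\alpha\in(0,1)$.*

*a) For every $M$, every $\sigma\in(0,1]$ and every choice of the $\tau_i$,*
$$\liminf_{N\to\infty}e_M\ge 9/10.$$

*b) Let $\sigma=1$ and $\tau_i=t_i$. There is an absolute constant $c>0$ such that, for $M\ge14$,*
$$\liminf_{N\to\infty}\sqrt N\,\|\pi_M^N(\phi)-\rho_M(\phi)\|_2\ge c\,M^{1/4}.$$

*c) Let $\sigma=1$ and $\tau_M=t_M$. Replace the ensemble at $t_{M-1}$ by $N=M$ conditionally independent draws from the exact filter $\pi_{M-1}$. Then $e_{M-1}\le\|\phi\|/\sqrt N$, but $\liminf_{M\to\infty}e_M\ge1$.*

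Part (a) disproves (3.4). By (3.5), the right side of (3.4) tends to $D'M^{-1/2}$ as $N\to\infty$, both almost surely and in $L^2$. So (3.4) would force $D'\ge\frac9{10}M^{1/2}$ for every $M$. The contradiction persists if $D''$ may depend on the partition, if $\tau_i=\Delta t_i$, or if $\sigma$ is proportional to $\Delta t_i$, as proposed in Section 2 of [1]. It also persists if the values $\phi(X^{(j)})$ are updated in place of the states, because for large $N$ the particles stay where $\phi(x)=x$.

Part (b) shows that the rate in Theorem 1 is optimal and that, for the published gain, $D$ must depend on the partition. Part (c), together with (3.5), shows that for this gain even the one-step reading of (3.4) is false at a fixed positive time.

## 6. Conclusions

The EnKS gain is a rescaled gain of Kalman type, and the filter shares the bias of such updates. On a fixed partition, its error equals that bias up to $O(N^{-1/2})$, and refining the partition need not remove the bias. The bound claimed in [1] is valid for a single step from an accurate ensemble when the gain is of order $\Delta t$. These results concern the approximation of the conditional law and do not contradict the numerical comparisons reported in [1].

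## Appendix I

For the proof of Theorem 1, fix the partition and the data $y$. Let $\kappa$ stand for any bound of the form $c(1+|y|)^p$, with $c,p\ge1$ independent of $N$ and $y$. For random vectors $U_N$ and a vector $u$ depending only on $y$, write $U_N\simeq u$ if

$$|u|\le\kappa\qquad\text{and}\qquad E_y\min\big(1,|U_N-u|^2\big)\le\kappa/N. \tag{A1}$$

Two rules follow directly from this definition. Finitely many such relations may be joined into one relation between tuples. Also, $U_N\simeq u$ implies $\Gamma(U_N)\simeq\Gamma(u)$ whenever

$$|\Gamma(u)|\le\kappa,\qquad|\Gamma(z)-\Gamma(u)|\le\kappa|z-u|\quad\text{for } z\in\operatorname{dom}\Gamma,\ |z-u|\le1. \tag{A2}$$

*Lemma 1:*

*Let $\theta_N\simeq\theta$. Given $y$, let $(F^{(j)},\Lambda^{(j)})$ be independent copies of a pair $(F,\Lambda)$, where $F$ is a random function, $E_y\Lambda^2\le\kappa$, and*

$$|F(\theta)|\le\Lambda,\qquad|F(\theta')-F(\theta)|\le\Lambda|\theta'-\theta|\quad\text{for }|\theta'-\theta|\le1. \tag{A3}$$

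*Then $\langle F(\theta_N)\rangle\simeq E_yF(\theta)$, however $\theta_N$ depends on the $F^{(j)}$.*

*Proof:*

By (A1) and Chebyshev's inequality, we have $|\theta_N-\theta|\le1$ and $\langle\Lambda\rangle\le E_y\Lambda+1$ outside an event of probability at most $\kappa/N$. When both inequalities hold,

$$|\langle F(\theta_N)\rangle-E_yF(\theta)|\le(E_y\Lambda+1)\min(1,|\theta_N-\theta|)+|\langle F(\theta)\rangle-E_yF(\theta)|.$$

Both terms on the right have mean square at most $\kappa/N$, the first by (A1) and the second by independence. The exceptional event contributes at most its probability to the truncated mean square. Finally, $|E_yF(\theta)|\le E_y\Lambda\le\kappa$. □

For a sequence $\theta$ of $n\times q$ matrices, let $\tilde x_i(\theta),x_i(\theta)$ be a single particle following (3.2) and (3.3) with the prescribed gains $\theta_k$. Then $\tilde x_i$ depends only on $\theta_1,\dots,\theta_{i-1}$, and $x_i$ only on $\theta_1,\dots,\theta_i$. Given $y$, the EnKS consists of $N$ independent copies of this random function, all evaluated at $G^N=(G^N_k)_k$. The infinite-ensemble particle is the same function evaluated at $G=(G_k)_k$.

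*Lemma 2:*

*Let $E|X_0|^{2a}<\infty$ and $|\theta|\le\kappa$. Let $g$ have linear growth and satisfy (4.2), and let $z$ be one of the $\tilde x_i,x_i$. Then $F=g\circ z$ satisfies (A3) with $E_y\Lambda^2\le\kappa$.*

*Proof:*

Let $|\theta'-\theta|\le1$, and run two particles with gains $\theta$ and $\theta'$ from the same initial point $x_0$ with the same noise. The $k$th prediction multiplies both $1+|x|$ and the distance $d$ between the particles by at most $c(1+|\Delta B_k|)$. Since $h$ is bounded and Lipschitz, an update increases $|x|$ by at most $\kappa$ and replaces $d$ by at most $\kappa(d+|\theta'-\theta|)$. With $\Pi=\prod_{k=1}^M(1+|\Delta B_k|)$, it follows that

$$1+|z(\theta')|\le\kappa(1+|x_0|)\Pi,\qquad|z(\theta')-z(\theta)|\le\kappa\,\Pi\,|\theta'-\theta|.$$

We may therefore take $\Lambda=\kappa(1+|x_0|)^a\Pi^{a+1}$. Since $\Pi$ has all moments and is independent of $x_0$, we have $E_y\Lambda^2\le\kappa$. □

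*Proof of Theorem 1:*

The function $g_i(x)=\big(x,\ h_i(x),\ xh_i(x)^T,\ h_i(x)h_i(x)^T\big)$ is admissible in Lemma 2. By (3.1), $K_i(\mu,r)$ is a function of $(\mu(g_i),r)$ of the form $CA^{-1}$, where $C$ and $A$ are polynomials. On the set of possible arguments we have $A\ge(1-\alpha)\sigma_{t_i}^T\sigma_{t_i}$, so $|A^{-1}|\le c$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ shows that this function satisfies (A2) at every such argument of size at most $\kappa$.

Suppose that $G_k^N\simeq G_k$ for all $k<i$, which is vacuous for $i=1$. Lemmas 1 and 2, with the first $i-1$ gains as the parameter, give

$$\langle g_i(\tilde X_i)\rangle\simeq E_y\,g_i(\tilde Z_i).$$

Since also $N/(N-1)\simeq1$, rule (A2) gives $G_i^N\simeq G_i$. By induction this holds for every $i$.

Applying the lemmas once more, with $g=\phi$ and $z=x_i$, gives $\pi_i^N(\phi)\simeq\rho_i(\phi)$. Both sides are bounded by $\|\phi\|$, so the truncation in (A1) can be removed:

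$$E_y|\pi_i^N(\phi)-\rho_i(\phi)|^2\le(1+4\|\phi\|^2)\,\kappa/N.$$

The vector $y$ is the sum of a bounded vector and a Gaussian one, so $E\kappa<\infty$. Averaging over $y$ proves (4.3), and (4.4) follows from the triangle inequality. □

*Remark:* Eqn. (A8) of [1] uses a slightly different estimate, namely $\langle\phi(\tilde X_i)\rangle$ plus the gain for $\phi$ times $y_i-\langle h_i(\tilde X_i)\rangle$. It too converges to its infinite-ensemble counterpart at the rate (4.3). Indeed, it is bounded by $\kappa$ and is a function of type (A2) of $N/(N-1)$ and the averages of $g_i$, $\phi$ and $\phi h_i^T$.

*Proof of Theorem 2:*

By the triangle inequality, it suffices to bound how far $\pi^N(\phi)$ and $\pi(\phi)$ each move during the step. Write $\Delta=\Delta t_i$. All integrals below are over $(t_{i-1},t_i]$.

Linear growth gives $E\langle|\tilde X_i-X_{i-1}|^2\rangle\le c\Delta$. Moreover,

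$$|G_i^N|\le c\,\tau_i\langle|\tilde X_i|^2\rangle^{1/2},\qquad|y_i-h_i(\tilde X_i^{(j)})|\le2\|h\|+\Delta^{-1}\Big|\int\sigma_s\,dW_s\Big|.$$

The two right sides are independent, with $L^2$ norms at most $c\tau_i$ and $c\Delta^{-1/2}$. As $\phi$ is Lipschitz,

$$\|\pi_i^N(\phi)-\pi_{i-1}^N(\phi)\|_2\le c\big(\Delta^{1/2}+\tau_i\Delta^{-1/2}\big). \tag{A4}$$

For the exact filter, put $\eta=\phi(X_{t_{i-1}})-\pi_{i-1}(\phi)$ and $d=E[\eta\mid\mathcal F^Y_{t_i}]$. Then

$$\pi_i(\phi)-\pi_{i-1}(\phi)=E\big[\phi(X_{t_i})-\phi(X_{t_{i-1}})\mid\mathcal F^Y_{t_i}\big]+d.$$

The first term has $L^2$ norm at most $c\|X_{t_i}-X_{t_{i-1}}\|_2\le c\Delta^{1/2}$. To bound $d$, set

$$v_s=\sigma_s^{-1}h(X_s,s),\qquad L=\exp\Big(-\int v_s^T\,dW_s-\tfrac12\int|v_s|^2ds\Big).$$

Since $v$ is bounded, $\|1-L\|_2^2\le e^{c\Delta}-1\le c\Delta$. Apply Girsanov's theorem conditionally on $X$ and $\mathcal F^Y_{t_{i-1}}$. Under the measure $L\,dP$, their joint law is unchanged, and the increments of $Y$ over the step are independent of them. Since $E[\eta\mid\mathcal F^Y_{t_{i-1}}]=0$, it follows that $E[L\eta d]=0$. Hence

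$$\|d\|_2^2=E[\eta d]=E[(1-L)\eta d]\le2\|\phi\|\,\|1-L\|_2\,\|d\|_2.$$

Thus $\|\pi_i(\phi)-\pi_{i-1}(\phi)\|_2\le c\Delta^{1/2}$, which together with (A4) proves (4.5). □

*Proof of Theorem 3:*

a) Put $H^{(j)}=h(X_0^{(j)})$, and first run the recursion with $h(\tilde X_i^{(j)})$ replaced by $H^{(j)}$ throughout. Let $S_N$ be the empirical variance of $H$, let $C_i$ be the empirical covariance of $X_i$ and $H$, and put $A_N=\alpha\frac N{N-1}S_N+(1-\alpha)\sigma^2$. Then $G_i^N=\tau_iC_{i-1}/A_N$ and $C_i=C_{i-1}-G_i^NS_N$, so

$$G_i^N=\frac{\tau_iC_0}{A_N}\prod_{k<i}\Big(1-\frac{\tau_kS_N}{A_N}\Big). \tag{A5}$$

By (5.1) and the strong law of large numbers, $C_0\to0$ and $S_N\to14$ almost surely. Hence, almost surely, $\sum_i|G_i^N|(|y_i|+5)<1/4$ for all large $N$. For such $N$, no particle leaves its interval of constancy of $h$, so the modified recursion is the EnKS itself. Therefore

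$$\pi_M^N(\phi)=\langle X_0\rangle+\sum_{i=1}^MG_i^N\big(y_i-\langle H\rangle\big)\longrightarrow0\quad\text{almost surely}. \tag{A6}$$

Fatou's lemma gives $\liminf_Ne_M\ge\|\pi_M(\phi)\|_2$. Now $Y_T=h(X_0)+\sigma W_T$, so by (5.1),

$$E[\pi_M(\phi)Y_T^2]=E[X_0Y_T^2]=18,\qquad EY_T^4=294+84\sigma^2+3\sigma^4<400.$$

The Cauchy-Schwarz inequality yields $\|\pi_M(\phi)\|_2\ge18/20$.

b) By the central limit theorem, $\sqrt N(\langle X_0\rangle,C_0)$ converges in law to a Gaussian pair $(\xi,\zeta)$, independent of $(X,W)$, with $E\zeta^2=E[X_0^2h^2]=98/3$. Put $A=1+13\alpha\in(1,14)$ and $p_i=\prod_{k<i}(1-14t_k/A)$. By (A5) and (A6), $\sqrt N\pi_M^N(\phi)$ converges in law to

$$V=\xi+\frac\zeta A\sum_{i=1}^Mt_ip_iy_i.$$

Given $(\xi,\zeta,X_0)$, the $y_i$ are independent with variance $M$. For $i\le I:=\lfloor\sqrt{M/14}\rfloor$ we have $\sum_{k<i}14t_k/A\le7i^2/M\le1/2$, and so $p_i\ge1/2$. Thus

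$$EV^2\ge\frac{E\zeta^2}{A^2}\,M\sum_{i\le I}\frac{i^2}{4M^2}\ge\frac{I^3}{72M}\ge c\,M^{1/2}.$$

Since $\rho_M(\phi)=0$, the claim follows from Fatou's lemma for convergence in law.

c) The bound on $e_{M-1}$ is the variance bound for a conditionally independent sample. By Bayes' formula, the filter at time $t$ gives the point $x$ a weight proportional to $\exp(h(x)Y_t-h(x)^2t/2)$. These weights are continuous in $t$. As $N=M\to\infty$, the frequencies in the sampled ensemble therefore converge in probability to the weights of the filter $\nu$ at time $T$. Hence

$$G_M^N\longrightarrow\frac{\mathrm{Cov}_\nu(x,h)}{\alpha\,\mathrm{Var}_\nu(h)+1-\alpha}\quad\text{in probability}. \tag{A7}$$

The mean of $\nu$ is $m(Y_T)$ for a real analytic function $m$, and differentiating the weights gives $\mathrm{Cov}_\nu(x,h)=m'(Y_T)$. The function $m$ is not constant, because $Em(Y_T)=0$ while $\|m(Y_T)\|_2\ge9/10$ by the proof of (a). So $m'$ has at most countably many zeros. Since $Y_T$ has a density, the limit in (A7) is almost surely nonzero.

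On the other hand, $y_M-h(X_0)$ is Gaussian with variance $M$, so $|y_M|\to\infty$ in probability. By (3.3), with probability tending to one, the updated particles all lie above $4$ or all lie below $-4$. On that event $|\pi_M^N(\phi)|\ge4$, whereas $|\pi_M(\phi)|\le3$ always. This proves $\liminf_Me_M\ge1$. □
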